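# WHY IS THE VALUE OF A MARKOV DECISION PROCESS MONOTONE IN THE TRANSITION PROBABILITIES?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Müller's theorem that the value of a finite horizon Markov decision process (MDP) increases when its transition probabilities increase in a suitable integral stochastic order. The theorem, including its estimate for nearly optimal policies, is read off from the signs in one telescoping sum. The structure theorem of dynamic programming is not used, and structural assumptions are needed for only one of the two models. Bounding the same terms in absolute value gives Müller's continuity theorem.

**Key words.** Markov decision processes, integral stochastic orders, probability metrics, Bellman residuals.

**AMS subject classification.** Primary: 90C40; Secondary: 90C31, 60E15.

## 1 Introduction.

Suppose that the transition law $P$ of an MDP is replaced by a law $Q$. Müller (1997) gave two general results on the effect of this change. His Theorem 4.1 says that if $Q$ dominates $P$ in a suitable order, then the value does not decrease, and a good policy for $P$ keeps its guarantee under $Q$. His Theorem 4.2 bounds the change in value by a probability metric.

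The original proof of the monotonicity theorem has three stages. The structure theorem of Porteus (1975), quoted without proof, is applied to both models to obtain their value iterations. An induction compares these iterations. A second induction treats the policies. We replace all three stages by one identity, which starts directly from the definition of the total reward. Applied to $P$ it identifies the value function, and applied to $Q$ it gives the comparison. The optimization problem for $Q$ never has to be solved.

The identity itself is not new. It underlies the classical martingale verification argument and the reward shaping of Ng, Harada and Russell (1999). It appears as a decomposition into Bellman residuals in Osband et al. (2019) and Foster and Rakhlin (2023). Closest to our use of it is the martingale comparison method of Gushchin and Mordecki (2002), in which the value function of one model is evaluated along the paths of another. Bergenthum and Rüschendorf (2007) and Köpfer and Rüschendorf (2019) develop this method for uncontrolled processes in continuous time. For error bounds from one-step differences see van Dijk and Puterman (1988) and Bozkurt et al. (2024). Müller's second induction is a recursive form of one of our estimates. Our contribution is the observation that the identity makes the rest of his monotonicity argument, and part of its hypotheses, unnecessary.

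For the continuity theorem we claim less. Its original proof is already short, and ours is a rearrangement of the same estimate.

Sections 2 and 3 contain the definitions. Both theorems are proved in Section 4. An example in Section 5 shows that our monotonicity theorem is strictly more general than the original. No result from the literature is used beyond elementary integration theory.

## 2 The Markov Decision Model.

We work in Müller's setting, with arbitrary measurable state and action spaces.

**Definition 2.1** *The model MDP($K$) consists of*

1. *nonempty measurable spaces $S$ of* **states** *and $A$ of* **actions**;
2. *a measurable set $D\subset S\times A$ with sections $D(s)$, containing the graph of some measurable map $S\to A$;*
3. *a transition probability $K$ from $D$ to $S$;*
4. *a measurable* **reward** *$r:D\times S\to\mathbb R$, with $r(s,a,\cdot)$ integrable for $K(s,a,\cdot)$;*
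5. *a measurable* **terminal reward** *$V_0:S\to\mathbb R$ and a* **discount factor** *$\beta>0$.*

Throughout, $K$ is one of two laws $P$ and $Q$, and all other data are common to both models.

A **decision rule** is a measurable map $f:S\to A$ with $f(s)\in D(s)$ for all $s$. An $N$-stage **policy** is a sequence $\pi=(f_N,\dots,f_1)$ of decision rules, where $f_n$ is used when $n$ stages remain. Given $\pi$ and an initial state $\zeta_0=s$, put $a_\nu:=f_{N-\nu}(\zeta_\nu)$, and let $\zeta_{\nu+1}$ have conditional law $K(\zeta_\nu,a_\nu,\cdot)$ given $\zeta_0,\dots,\zeta_\nu$. Write $E^K$ for the resulting expectation. The total reward, its expectation and the **value function** are

$$R:=\sum_{\nu=0}^{N-1}\beta^\nu r(\zeta_\nu,a_\nu,\zeta_{\nu+1})+\beta^NV_0(\zeta_N),\qquad V^K_{N\pi}(s):=E^KR,\qquad V_N^K:=\sup_\pi V^K_{N\pi}.$$

Let $Kv(s,a)$ and $Kr(s,a)$ be the integrals of $v$ and $r(s,a,\cdot)$ with respect to $K(s,a,\cdot)$, and put

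$$L^Kv:=Kr+\beta Kv,\qquad U^Kv(s):=\sup_{a\in D(s)}L^Kv(s,a).$$

A decision rule $f$ is an **$\varepsilon$-maximizer** of $L^Kv$ if $L^Kv(s,f(s))\ge U^Kv(s)-\varepsilon$ for all $s$. We say that the **value iteration holds** in MDP($K$) if every $V_n^K$ exists, is real valued, is integrable for all $K(s,a,\cdot)$, and satisfies $V^K_{n+1}=U^KV^K_n$.

**Definition 2.2** *A measurable $b:S\to[1,\infty)$ is a* **bounding function** *for MDP($K$) if, for some constant $c$ and all $(s,a)\in D$,*

$$K|r|(s,a)\le c\,b(s),\qquad |V_0(s)|\le c\,b(s),\qquad Kb(s,a)\le c\,b(s).$$

*The set of measurable $v$ for which $v/b$ is bounded is denoted by $\mathfrak B_b$.*

Successive conditioning gives

$$E^Kb(\zeta_\nu)\le c^\nu b(s),\qquad E^K|r(\zeta_\nu,a_\nu,\zeta_{\nu+1})|\le c^{\nu+1}b(s)\tag{2.1}$$

for every policy. Hence $V^K_{N\pi}$ and $V_N^K$ are finite, and $v(\zeta_\nu)$ is integrable whenever $v\in\mathfrak B_b$.

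## 3 Stochastic Orders and Probability Metrics.

Let $\mathfrak V$ be a class of real functions on $S$, integrable for two probability measures $p$ and $q$. Write $pv:=\int v\,dp$, and let $[\mathfrak V]$ be the linear span of $\mathfrak V$.

**Definition 3.1** *The* **integral stochastic order**, *the* **integral probability metric** *and the* **Minkowski functional** *of $\mathfrak V$ are given by*

$$p\le_{\mathfrak V}q\iff pv\le qv\ \text{ for all }v\in\mathfrak V,$$

$$d_{\mathfrak V}(p,q):=\sup_{v\in\mathfrak V}|pv-qv|,\qquad \mu_{\mathfrak V}(v):=\inf\{t>0:v/t\in\mathfrak V\}.$$

A product of $\mu_{\mathfrak V}(v)$ with a distance is read as $0$ when the distance is $0$, and as $\infty$ when the distance is $\infty$. Then

$$|pv-qv|\le\mu_{\mathfrak V}(v)\,d_{\mathfrak V}(p,q),\qquad v\in[\mathfrak V].\tag{3.1}$$

Indeed, if the distance is $0$, then $p$ and $q$ agree on $[\mathfrak V]$. If it is positive and finite, take the infimum in $|pv-qv|\le t\,d_{\mathfrak V}(p,q)$ over all $t>0$ with $v/t\in\mathfrak V$. The infinite case is trivial.

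## 4 Main results.

Both proofs use the iterates of the Bellman operator of $P$ and their **residuals**,

$$v_0:=V_0,\qquad v_n:=U^Pv_{n-1},\qquad \rho_n^K(s,a):=L^Kv_{n-1}(s,a)-v_n(s).$$

These are well defined under the hypotheses of either theorem. By definition,

$$\sup_{a\in D(s)}\rho_n^P(s,a)=0,\qquad \rho_n^Q-\rho_n^P=(Q-P)r+\beta(Q-P)v_{n-1}.\tag{4.1}$$

The sign of the last expression gives monotonicity, and its size gives continuity.

**Theorem 4.1** *Let $b$ be a bounding function for MDP($P$) and MDP($Q$). Suppose that $\mathfrak V\subset\mathfrak B_b$ satisfies*

*(S1) $L^Pv$ has an $\varepsilon$-maximizer for every $v\in\mathfrak V$ and $\varepsilon>0$,*

*(S2) $U^P\mathfrak V\subset\mathfrak V$,*

*(S3) $V_0\in\mathfrak V$,*

*and that for every $(s,a)\in D$*

*(i) $P(s,a,\cdot)\le_{\mathfrak V}Q(s,a,\cdot)$,*

*(ii) $r(s,a,\cdot)\in\mathfrak V$.*

*Then $V_N^P\le V_N^Q$ for all $N$. Every policy $\pi=(f_N,\dots,f_1)$ in which $f_n$ is an $\varepsilon_n$-maximizer of $L^PV^P_{n-1}$ satisfies*

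$$V^Q_{N\pi}\ \ge\ V_N^P-\delta_N,\qquad \delta_N:=\sum_{\nu=0}^{N-1}\beta^\nu\varepsilon_{N-\nu}.$$

**Proof.** By (S2) and (S3), every $v_n$ lies in $\mathfrak V$. So (4.1), (i) and (ii) give

$$\rho_n^P\le0,\qquad \rho_n^P\le\rho_n^Q.$$

For any policy and along every path, the terms containing $v$ in the following sum telescope:

$$R=v_N(s)+\sum_{\nu=0}^{N-1}\beta^\nu\Big[r(\zeta_\nu,a_\nu,\zeta_{\nu+1})+\beta v_{N-\nu-1}(\zeta_{\nu+1})-v_{N-\nu}(\zeta_\nu)\Big].$$

All terms are integrable by (2.1). Conditioning the $\nu$-th bracket on $\zeta_0,\dots,\zeta_\nu$ yields, for $K=P$ and for $K=Q$,

$$V^K_{N\pi}(s)=v_N(s)+\sum_{\nu=0}^{N-1}\beta^\nu E^K\rho^K_{N-\nu}(\zeta_\nu,a_\nu).\tag{4.2}$$

Since $\rho_n^P\le0$, this shows $V_N^P\le v_N$. If each $f_n$ is an $\varepsilon_n$-maximizer of $L^Pv_{n-1}$, then $\rho_n^Q\ge\rho_n^P\ge-\varepsilon_n$ on the graph of $f_n$, and (4.2) shows

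$$V^K_{N\pi}\ge v_N-\delta_N,\qquad K=P,Q.\tag{4.3}$$

By (S1) we can make $\delta_N$ arbitrarily small. Hence $V_N^P=v_N\le V_N^Q$ for all $N$, and (4.3) with $K=Q$ is the second assertion. □

**Remarks:** 1. The numbers $\delta_n$ satisfy $\delta_1=\varepsilon_1$ and $\delta_{n+1}=\varepsilon_{n+1}+\beta\delta_n$, so they are Müller's constants. Theorem 4.1 is therefore his theorem, except that he also requires (S1) and (S2) for $Q$. We never integrate $V_n^Q$ and do not need it to be measurable.

2. The value iteration for $P$, namely $V_n^P=v_n$, was obtained in the proof and not assumed.

3. Condition (ii) serves only to give $Pr\le Qr$. It can be dropped when the reward does not depend on the next state.

We turn to continuity. For $g:S\to[0,\infty]$ put $H_Qg(s):=\sup_{a\in D(s)}Qg(s,a)$. A supremum over actions need not be measurable, so we read $Qg$ as the lower integral, that is, the supremum of $Qh$ over measurable $h$ with $0\le h\le g$. This is the usual integral whenever the latter exists. Using the upper integral would only weaken the following bound.

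**Theorem 4.2** *Let the value iteration hold in MDP($P$) and in MDP($Q$). Let $\mathfrak V$ be a class of functions, integrable for all $P(s,a,\cdot)$ and $Q(s,a,\cdot)$, whose span contains every $V_n^P$. Put*

$$\eta(s):=\sup_{a\in D(s)}|Pr(s,a)-Qr(s,a)|,\qquad d(s):=\sup_{a\in D(s)}d_{\mathfrak V}\big(P(s,a,\cdot),Q(s,a,\cdot)\big),$$

$$g_0:=0,\qquad g_{n+1}:=\eta+\beta\,\mu_{\mathfrak V}(V_n^P)\,d+\beta H_Qg_n.$$

*Then $|V_n^P-V_n^Q|\le g_n$ for all $n\ge0$.*

**Proof.** Here $v_n=V_n^P$ by hypothesis. Put $\Delta_n:=V_n^Q-v_n$, so that $\Delta_0=0$. Subtracting $v_{n+1}(s)$ from the value iteration for $Q$ gives

$$\Delta_{n+1}(s)=\sup_{a\in D(s)}\big\{\rho^Q_{n+1}(s,a)+\beta Q\Delta_n(s,a)\big\}.$$

Suppose $|\Delta_n|\le g_n$. By (4.1) and (3.1), the expression in braces differs from $\rho^P_{n+1}(s,a)$ by at most $g_{n+1}(s)$. Since $\sup_a\rho^P_{n+1}(s,a)=0$, we get $|\Delta_{n+1}(s)|\le g_{n+1}(s)$. □

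**Remark:** We applied (3.1) to one action at a time. Thus, if $\mu_{\mathfrak V}(V_n^P)=0$ and each distance in the definition of $d(s)$ is finite, the middle term of $g_{n+1}(s)$ may be omitted even when $d(s)=\infty$.

## 5 An Example.

Take $S=\{0,1\}$, a single action, $r=0$, $\beta=1$ and $V_0(s)=s$. Let $P$ move every state to $0$, and let $Q$ move $s$ to $1-s$.

Theorem 4.1 applies with $b\equiv1$ and $\mathfrak V$ the increasing functions, because $U^Pv$ is constant and $0$ is the smallest state. The original hypotheses cannot be met by any class. A class that contains $V_0$ and is invariant under $U^Q$ contains the function $s\mapsto1-s$, which violates (i) at state $0$.

The same model explains the convention in Section 3. If $\mathfrak V$ consists of all functions on $S$, then $\eta=0$, $\mu_{\mathfrak V}(V_0)=0$ and $d(0)=\infty$, while $V_1^Q(0)-V_1^P(0)=1$. So the product in Theorem 4.2 cannot in general be read as $0$ when the distance is infinite.
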